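# Segmentation of noisy image sequences in polynomial time: thickness sets the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic contrast enhanced (DCE) imaging records a noisy time curve at each voxel. Averaging within tissues reduces the noise, but the tissues must first be found. We determine the smallest contrast at which a polynomial-time algorithm can find them exactly, when their number, shapes and curves are unknown.

Suppose that cubes of side $w_j$ contained in each tissue cover $V_j$ of its voxels, for sides $w_0<\dots<w_J$. With $n$ images in dimension $d\in\{2,3\}$, the critical squared contrast is $1+\sqrt{n/v}$, up to factors $n^{o(1)}$, where
$$v=\min\{V_0,\ w_0^dV_1,\ \dots,\ w_{J-1}^dV_J,\ w_J^{2d}\}.$$
One algorithm attains this threshold for all such profiles and any number of tissues. Under the hypergraph planted clique conjecture no polynomial-time algorithm does better, even for one connected tissue on a uniform background, provided the field of view can hold a vessel of the given volume. Exhaustive search solves those instances with $V_0$ in place of $v$.

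*Keywords:* DCE imaging, automatic clustering, exact segmentation, computational lower bound

## 1. Introduction

### 1.1 DCE image sequences

A DCE acquisition produces $n$ images of a fixed domain of $N$ voxels. Tissues differ by their time curves. They may be compact or filamentary, they may have several components, and their number is unknown.

Liu et al. (2019) proposed HiSET to segment such data. It compares average curves at several time resolutions and merges regions bottom-up, first among neighbors and then globally.

### 1.2 Limitations of the available theory

The exact recovery statement for HiSET requires a squared contrast of order $\sqrt n+\log N$ between single voxels. Up to a logarithmic factor, this is what one needs to compare two curves with no spatial information. Liu et al. observe that their theory leaves the advantage of the local step unexplained. Their proof also treats regions selected from the data as fixed, so we do not rely on it.

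The underlying question is how much contrast spatial aggregation can save. If a tissue of $V$ voxels were known, averaging over it would replace $\sqrt n$ by $\sqrt{n/V}$. We ask how much of this gain survives when the tissue has to be found in polynomial time.

### 1.3 Overview of this paper

The answer is the *effective volume* $v$ of the abstract. Each term of the minimum is a stage of a coarse-to-fine procedure.

- The thickest cubes must be compared with no prior knowledge of the curves. This gives $w_J^{2d}$.
- Once $V_{j+1}$ voxels of each tissue are available, their average must classify cubes of side $w_j$. This gives $w_j^dV_{j+1}$.
- The final average must classify single voxels. This gives $V_0$.

We show that a polynomial-time procedure passes all these stages, and that none of them can be bypassed. For tissues of volume $V$ and uniform thickness $w$, the gain over voxelwise comparison is $\min(\sqrt V,w^d)$.

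The upper bound has to cope with cubes that straddle many tissues, whose average may resemble no tissue at all. The lower bound has to hide a connected set in a lattice, even when a thick part of the same tissue is in plain view.

**Reading guide.** Section 2 gives the model, the algorithm and its guarantee. Section 3 gives the lower bounds and the threshold (Theorem 3). Proofs are in the Appendices. The paper contains no experiments.

### 1.4 Prior approaches

*Clustering without geometry.* Exact recovery in high-dimensional Gaussian mixtures is studied by Ndaoud (2022), Even et al. (2024) and Chen and Yang (2026). The rate $\sqrt{n/V}$ comes from this literature, and Proposition 1 is only a benchmark of that kind. Even et al. also prove low-degree lower bounds, for independent labels.

*Structured supports.* Planted clique gives lower bounds for sparse PCA (Berthet and Rigollet, 2013) and submatrix detection (Ma and Wu, 2015). Wang et al. (2023) obtain hardness for supports that are paths, in a graph whose consecutive layers are completely joined. Choi et al. (2026) give low-degree bounds for thick paths in a complete graph. A lattice leaves only boundedly many choices per step, so these constructions do not apply. Hillebrand et al. (2026) prove worst-case hardness for connected subspace clustering, which is a different question from recovery under noise.

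*Paths in a lattice.* Statistical limits for scalar observations are studied by Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018). Our vessel is inspired by the multiscale unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998).

*Iterative growth.* Averaging similar patches is the idea of nonlocal means (Buades et al., 2005), and iterating such a selection is that of adaptive weights smoothing (Polzehl and Spokoiny, 2000). The closest precedent for our formula is the guarantee of Xu et al. (2025) for sparse PCA, where support growth is governed by the energy profile of the spike. To our knowledge, no matching polynomial-time bounds were known for segmentation.

## 2. Method

### 2.1 Statistical observation model and objective

We use the variance-stabilized model of Liu et al. On $\mathcal X=\{1,\dots,m\}^d$, with $N=m^d$, we observe
$$Y^x=\mu^x+\xi^x\in\mathbb R^n,\qquad x\in\mathcal X,$$
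where the $\xi^x$ are independent $\mathcal N(0,\mathrm{Id}_n)$. The *tissues* are the level sets of $x\mapsto\mu^x$, and the objective is to recover this partition exactly. We write $\mu_C$ for the curve of tissue $C$, and $\bar Y^A$, $\bar\mu^A$ for averages over a set $A$. The *contrast* of two tissues is $\|\mu_C-\mu_{C'}\|$. Two voxels are adjacent if they share a face.

Time resolutions are described by orthogonal projectors $\Pi_0,\dots,\Pi_{K_0}$ of ranks $p_K$, with $\Pi_{K_0}=\mathrm{Id}_n$ and $K_0=O(\log n)$. The natural choice is averaging over dyadic time intervals (Baraud et al., 2003).

**Definition 1.** A *profile* consists of integers $1\le w_0\le\dots\le w_J$ and $V_0\ge\dots\ge V_J\ge w_J^d$. A tissue *has this profile* if, for every $j$, the cubes of side $w_j$ contained in it cover at least $V_j$ voxels. The *effective volume* is
$$v=\min\{V_0,\ w_0^dV_1,\ \dots,\ w_{J-1}^dV_J,\ w_J^{2d}\}.\tag{1}$$

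Thus a profile is a lower bound on the granulometry of the tissue, in the sense of mathematical morphology. It assumes neither connectedness nor a regular boundary.

### 2.2 Separation tests

A *dyadic cube* is a tile, contained in $\mathcal X$, of the tiling by cubes of side $2^k$ anchored at the origin, for some $k\ge0$. Voxels are dyadic cubes, and there are at most $2N$ dyadic cubes.

Fix a level $\alpha\in(0,1)$ and a number of rounds $R\ge1$, and put
$$L=\log\big(25R(K_0+1)N^4/\alpha\big).$$
For dyadic cubes $Q,Q'$ of equal volume $S$, we use two tests.

- The *energy test* at resolution $K$ separates $Q$ and $Q'$ if
$$\tfrac S2\|\Pi_K(\bar Y^Q-\bar Y^{Q'})\|^2>p_K+2\sqrt{p_KL}+2L.$$
- A list $\mathcal U$ of unit vectors separates $Q$ and $Q'$ if some $u\in\mathcal U$ satisfies
$$|\langle u,\bar Y^Q-\bar Y^{Q'}\rangle|>2\sqrt{L/S}.$$

### 2.3 Clustering by successive refinement

First split the data into $2R+1$ independent copies, using the randomization (3) of Appendix A. This removes selection bias. Then run the following rounds at each resolution $K$. They attach a set $A_k(Q)$ to every dyadic cube $Q$.

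**Round 0.** On the first copy, let $A_0(Q)$ be the union of the dyadic cubes of the same size as $Q$ that the energy test does not separate from $Q$.

**Round $k=1,\dots,R$.**

1. On a new copy, compute $\Pi_K(\bar Y^{A}-\bar Y^{A'})$ for all pairs of sets $A,A'$ produced by round $k-1$. Normalize the nonzero vectors to form a list $\mathcal U$.
2. On another new copy, let $A_k(Q)$ be the union of the dyadic cubes $Q'$ of the same size as $Q$ such that $\mathcal U$ separates neither $Q'$ from $Q$, nor any voxel of $Q'$ from any voxel of $Q$.

**Output.** *Join* $x$ and $y$ if $y\in A_R(\{x\})$ at every resolution. Return the connected components of this relation.

The running time is polynomial in $N$, $n$ and $R$.

**Theorem 1 – Joined voxels are equivalent –** *There is a numerical constant $c$ with the following property. Suppose that all tissues have a profile with $J<R$ and effective volume $v$. Then, with probability at least $1-\alpha$:*

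1. *any two voxels of the same tissue are joined;*
2. *any two joined voxels satisfy, for every $K$,*
$$\|\Pi_K(\mu^x-\mu^y)\|^2\le c^R\Big(L+\sqrt{p_KL/v}\Big).\tag{2}$$

*In particular, the partition is recovered exactly if each pair of tissues violates (2) at some resolution.*

The proof is given in Appendix B.

### 2.4 Parameter interpretation

The algorithm knows neither the number of tissues, nor their profile, nor the contrasts. The right side of (2) plays the role of the equivalence margin of HiSET, but it adapts to the image and is not an input. Each pair of tissues may be separated at its own resolution, so smooth curves pay for $p_K$ dimensions instead of $n$.

The choice $R=\lceil\sqrt{\log n}\,\rceil$ eventually exceeds any fixed $J$, and gives $c^R=n^{o(1)}$.

## 3. Optimality results

### 3.1 Setting

Fix rational exponents
$$0\le b_0<\dots<b_J<a_J<\dots<a_0,\qquad \nu>a_0-b_0(d-1)/d,$$
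and put $w_j=\lceil n^{b_j/d}\rceil$, $V_j=\lceil n^{a_j}\rceil$ and $m=\lceil n^\nu\rceil$. The condition on $\nu$ says that a straight vessel of thickness $w_0$ and volume $V_0$ fits in the image. We have $v=n^{\beta+o(1)}$, where
$$\beta=\min\{a_0,\ b_0+a_1,\ \dots,\ b_{J-1}+a_J,\ 2b_J\}.$$

For $t>0$, let $\mathcal I(t)$ be the class of image sequences whose tissues all have this profile and have pairwise squared contrasts at least $n^t$. The number of tissues is arbitrary.

Algorithms may be randomized. Real arithmetic and Gaussian draws have unit cost.

**Hypothesis (HPC).** Fix the order of the hyperedges and $\tau>0$, and let $\kappa\le H^{1/2-\tau}$. Consider a random hypergraph on $H$ vertices, with each hyperedge present independently with probability $1/2$. Under the alternative, all hyperedges inside a uniformly random set of $\kappa$ vertices are added. No polynomial-time test has error probabilities summing to at most $1/2$ for all large $H$.

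This is a form of the hypergraph planted clique conjecture of Zhang and Xia (2018). It is implied by Conjecture 1 of Luo and Zhang (2020).

### 3.2 A vessel attached to a visible core

Fix $j\in\{0,\dots,J\}$. Put $w=w_j$ and $U=V_{j+1}$, with $V_{J+1}=w_J^d$. Let $s$ be the smallest multiple of $w$ with $s^d\ge U$.

A *vessel image* has two tissues. The first is connected and lies in $[1,0.4m]^d$. It is the disjoint union of a cube of side $s$, the *core*, and a set $\mathcal V$ of at least $V_0$ voxels, the *vessel*. Both are unions of tiles of the tiling of side $w$. The second tissue, the background, has curve $0$ and is connected if $d=3$.

Averaging over a region $\hat A$ captures the signal of the vessel as well as a pure region of $|\hat A\cap\mathcal V|^2/|\hat A|$ voxels would. The next theorem says that this number cannot be made much larger than the volume of one tile.

**Theorem 2 – The vessel cannot be followed –** *Assume (HPC) and let $\varepsilon>0$. No polynomial-time algorithm has the following property for all large $n$: on every vessel image with squared contrast at least*
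$$\Delta^2=n^{-\varepsilon}\sqrt{n/(w^dU)},$$
*it returns with probability at least $2/3$ a nonempty set $\hat A$ such that*
$$|\hat A\cap\mathcal V|^2/|\hat A|\ge w^dn^\varepsilon .$$

The proof is given in Appendix D. It rests on the following lemma, proved in Appendix C.

**Lemma 1 – Drawing a clique as a connected set –** *Let $\lambda,\eta>0$, and let $\Lambda=n^{\lambda+o(1)}$ be computable in polynomial time. There are an order, a clique size as in (HPC), and a randomized polynomial-time map with the following properties.*

*From a hypergraph on $H$ vertices, the map produces an integer $n=H^{\Theta(1)}$, a number $\theta\ge n^{-\eta}$, and three arrays $Z^1,Z^2,Z^3$. They are indexed by the cells $z$ of a planar square of side at most $2\Lambda$ and by the frames $f\le n$. Conditionally on the clique, they are within $o(1)$ in total variation of arrays with independent entries*
$$\mathcal N\big(\theta\,\mathbf 1_\Gamma(z)\mathbf 1_\Phi(f),\,1\big),$$
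*where the sets $\Gamma$ and $\Phi$ depend only on the clique.*

*Without a clique, $\Gamma=\Phi=\emptyset$. With a clique, the following holds with probability $1-o(1)$: $\Gamma$ is connected, meets the first column and has at least $\Lambda$ cells, and $|\Phi|\ge n^{1/2-\eta}$.*

The idea is to write the height of a path in base $M$, with clique vertices as digits. The digits are replaced at different rates, as in an odometer. The replacements are staggered so that few digits change at the same time. A position then nearly determines the vertices that produced it, and can be represented by a few hyperedges.

### 3.3 The threshold

**Proposition 1 – Unlimited computation –** *Consider the images of $\mathcal I(t)$ with two tissues. If $t>(1-a_0)/2$, exhaustive search recovers them with probability tending to $1$ uniformly. If $t<(1-a_0)/2$, every procedure has worst-case success probability at most $1/2+o(1)$, even if both tissues are connected.*

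**Theorem 3 – Polynomial-time threshold –** *Let $t>0$.*

1. *If $t>(1-\beta)/2$, the algorithm of Section 2.3, with $R=\lceil\sqrt{\log n}\,\rceil$ and $\alpha=1/n$, recovers the partition with probability at least $1-1/n$ on all of $\mathcal I(t)$, for large $n$.*
2. *If $t<(1-\beta)/2$ and (HPC) holds, no polynomial-time algorithm recovers the partition with probability at least $2/3$ on all of $\mathcal I(t)$ for all large $n$. This remains true under the promise that there are two tissues, one of which is connected, and both if $d=3$.*

Both statements are proved in Appendix E.

For example, take $(b_0,b_1,a_1,a_0)=(0.1,\,0.25,\,0.35,\,0.6)$. The exponents of the squared contrast are as follows.

| Method | Exponent |
|---|---|
| Voxelwise comparison | $0.5$ |
| Theorem 1 with the best single thickness | $0.325$ |
| Theorem 1 with both thicknesses, optimal under (HPC) | $0.275$ |
| Exhaustive search, two tissues | $0.2$ |

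## 4. Discussion

Theorem 3 quantifies the value of combining a local and a global step. Local averaging over cubes and global matching of curves, repeated from thick structures to thin ones, attain the best polynomial-time exponent. Connectedness does not improve it. This is specific to images: on a line, a connected tissue is itself a cube, and the proof of Theorem 1 gives the rate $\sqrt{n/V}$.

The results have four limits.

- The computational lower bound is conditional on (HPC), and the bounds match up to factors $n^{o(1)}$.
- The lower bound uses the condition on $\nu$. When the tissues fill much more of the image, spectral methods can help, and we do not determine the threshold. Theorem 1 holds without this condition.
- In dimension 2, the vessel may enclose islands of background.
- The algorithm performs up to order $N^4$ comparisons per round and resolution. It establishes the threshold, and would need to be accelerated for clinical use.

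## Appendix A. Two standard tools

If $Y\sim\mathcal N(\mu,\mathrm{Id})$ and $\zeta_1,\dots,\zeta_k$ are independent standard Gaussian vectors with average $\bar\zeta$, then
$$Y/\sqrt k+\zeta_i-\bar\zeta,\qquad i=1,\dots,k,\tag{3}$$
are independent $\mathcal N(\mu/\sqrt k,\mathrm{Id})$.

Let $W$ be a chi-squared variable with $p$ degrees of freedom and noncentrality $\lambda$. By Birgé (2001, Lemma 8.1), each of the inequalities
$$p+\lambda-2\sqrt{(p+2\lambda)x}\le W\le p+\lambda+2\sqrt{(p+2\lambda)x}+2x\tag{4}$$
fails with probability at most $e^{-x}$. Since $2\sqrt{2\lambda x}\le\lambda/2+4x$, they imply
$$p+\lambda/2-2\sqrt{px}-4x\le W\le p+3\lambda/2+2\sqrt{px}+6x.\tag{5}$$

## Appendix B. Proof of Theorem 1

Repeating the last level of the profile does not change $v$, so we assume $J=R-1$. Fix a resolution, write $p=p_K$, and let all curves be projected by $\Pi_K$. In this appendix $\mu$ denotes the mean of one copy. Returning to the original scale multiplies squared distances by $2R+1$.

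**Dyadic cubes.** Let $s_j$ be the largest power of $2$ with $2s_j-1\le w_j$, so that $s_j>w_j/4$. Every cube of side $w_j$ contains a dyadic cube of side $s_j$. The cubes of side $w_j$ containing a given such dyadic cube cover at most $(2w_j)^d\le(8s_j)^d$ voxels.

Hence, in every tissue, the dyadic cubes of volume $S_j=s_j^d$ cover at least $U_j=\max(1,8^{-d}V_j)$ voxels. Put $S_{-1}=1$ and
$$v'=\min\{S_J^2,\ S_{j-1}U_j\ (0\le j\le J)\}\ge32^{-d}v,\qquad r_0^2=24\big(L+\sqrt{pL/v'}\big).$$

**The good event.** For each tissue $C$ and each round $k\ge1$, fix a dyadic cube $Q_C\subset C$ of volume $S_{J-k+1}$, and let $A_C=A_{k-1}(Q_C)$. For two tissues $C,C'$, let $\zeta$ be the noise in $\bar Y^{A_{C'}}-\bar Y^{A_C}$ in step 1 of round $k$. Conditionally on the earlier copies, $\zeta\sim\mathcal N(0,\sigma^2\Pi_K)$ with $\sigma^2\le|A_C|^{-1}+|A_{C'}|^{-1}$.

We require the following.

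- **(G1)** All energy statistics of round 0 satisfy (4) with $x=L$.
- **(G2)** In step 2 of each round, $|\langle u,\bar\xi^Q-\bar\xi^{Q'}\rangle|\le2\sqrt{L/S}$ for all $u\in\mathcal U$ and all dyadic cubes $Q,Q'$ of equal volume $S$.
- **(G3)** For every round and pair $C,C'$, we have $\|\zeta\|^2\le\sigma^2(2p+3L)$, and $|\langle z,\zeta\rangle|\le\sigma\|z\|\sqrt{2L}$ for all $z=\bar\mu^{Q'}-\mu_C$ with $Q'$ dyadic.

There are at most $2N^2$ pairs of cubes and $4N^2$ directions per round. Each step uses a new copy, so the Gaussian tail bounds apply conditionally on the past. The three requirements fail with total probability at most
$$\big(4N^2+16RN^4+5RN^3\big)e^{-L}\le\alpha/(K_0+1).$$
From now on we assume that they hold.

By (G1) and (G2), two cubes contained in the same tissue are never separated. This proves the first assertion.

**Claim.** For $0\le k\le R$, let $Q\subset C$ be a dyadic cube of volume $S_{J-k}$. Then $A_k(Q)$ contains all dyadic cubes of that volume inside $C$. Moreover, every cube $Q'$ selected for $A_k(Q)$ satisfies $\|\bar\mu^{Q'}-\mu_C\|\le11^kr_0$.

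The inclusion has just been proved. We prove the bound by induction.

For $k=0$, the noncentrality of the energy statistic is $\lambda=S_J\|\bar\mu^{Q'}-\mu_C\|^2/2$. If $Q'$ is selected, (5) gives $\lambda\le8\sqrt{pL}+12L$. Therefore
$$\|\bar\mu^{Q'}-\mu_C\|^2\le(16\sqrt{pL}+24L)/S_J\le r_0^2.$$

Now let $k\ge1$, and put $r=11^{k-1}r_0$, $U=U_{J-k+1}$, $S=S_{J-k}$ and $X=\sqrt{p/U}$. Note that
$$\sqrt L\le r,\qquad X\sqrt{L/S}\le r^2.\tag{6}$$
By induction and convexity, every tissue $C'$ satisfies $|A_{C'}|\ge U$ and $\|\bar\mu^{A_{C'}}-\mu_{C'}\|\le r$.

Put $g=\mu_{C'}-\mu_C$. The vector computed from $A_{C'}$ and $A_C$ in step 1 is $W=g+b+\zeta$, with $\|b\|\le2r$. By (G3) and $\sigma^2\le2/U$,
$$\|W\|\le\|g\|+2r+2X+\sqrt{6L}\le\|g\|+5r+2X.$$

Suppose that $\mathcal U$ does not separate a dyadic cube $B\subset C$ from a dyadic cube $B'$, both of volume $S'$. Put $z=\bar\mu^{B'}-\mu_C$. By (G2), $\langle z,W\rangle\le4\sqrt{L/S'}\,\|W\|$. By (G3), $|\langle z,b+\zeta\rangle|\le4r\|z\|$. Hence, for every tissue $C'$,
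$$\langle z,g\rangle\le4r\|z\|+4\sqrt{L/S'}\,\big(\|g\|+5r+2X\big).\tag{7}$$

Let $Q'$ be selected for $A_k(Q)$. We use (7) twice.

*At the level of voxels.* Take $y\in Q'$, let $C'$ be its tissue, and write $g_y=\mu^y-\mu_C$. The voxel $y$ is not separated from the voxels of $Q$. Thus (7), with $S'=1$ and $z=g=g_y$, gives
$$\|g_y\|^2\le8r\|g_y\|+20r^2+8rX.$$
So $(\|g_y\|-4r)^2\le(6r+X)^2$, and
$$\|g_y\|\le10r+X.\tag{8}$$

*At the level of cubes.* Apply (7) to $Q$ and $Q'$, with $z=\bar\mu^{Q'}-\mu_C$ and $g=g_y$. Average over $y\in Q'$. The average of the $g_y$ is $z$, so (8) and (6) give
$$\|z\|^2\le4r\|z\|+4\sqrt{L/S}\,(15r+3X)\le4r\|z\|+72r^2.$$
Thus $\|z\|\le11r$, which proves the claim.

For $k=R$ the cubes are voxels, so joined voxels are at distance at most $11^Rr_0$. A union bound over the resolutions gives (2). $\square$

## Appendix C. Proof of Lemma 1

Let $h\ge2$ be a large integer, fixed in Step 5, and let $r=h^2$. Choose a rational $\gamma$ with
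$$r+3h<\lambda/\gamma<r+3h+1,$$
and put $q=\lfloor1/(2\gamma)\rfloor$. The order of the hypergraph is $r+h+q$.

**Step 1: the vertices.** Put $k=\lceil M^{1-1/r}\rceil$, where $M$ is the largest integer such that $(r+h+q)kM\le H$. Put $n=\lceil M^{1/\gamma}\rceil$ and $\kappa=\lceil H\log^2M/M\rceil$. Since $H\asymp M^{2-1/r}$, we have $\kappa=H^{(r-1)/(2r-1)+o(1)}$, which is allowed in (HPC).

Reserve disjoint sets of vertices as follows.

- *Position parts* $P(l,a)$, for $0\le l<r$ and $a\in\mathbb Z/k\mathbb Z$. Each is identified with $\{0,\dots,M-1\}$.
- $h$ *padding parts*, of $M$ vertices each.
- $q$ *frame parts*, of $kM$ vertices each.

A part of size $M$ misses the clique with probability at most $e^{-\log^2M}$. The number of clique vertices in a frame part is hypergeometric, with mean at least $k\log^2M$. Hence, with probability $1-o(1)$, every part meets the clique and every frame part contains at least $k$ clique vertices. We describe $\Gamma$ and $\Phi$ on this event.

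Identify $(kM)^q\le n$ of the frames with the choices of one vertex in each frame part. Let $\Phi$ consist of those contained in the clique. Then $|\Phi|\ge k^q$.

**Step 2: a staggered odometer.** Put $T=hM^{2h}$ and $I=\lceil\Lambda/T\rceil$. By the choice of $\gamma$, for large $H$,
$$M^{r+h}<I\le M^{r+h+1}.$$
For a *step* $i\in\{0,\dots,I-1\}$ and a *level* $l<r$, write
$$i-M^{l+h}=E_l(i)\,M^{l+h+1}+\phi_l(i),\qquad0\le\phi_l(i)<M^{l+h+1}.$$
Level $l$ is *moving* at step $i$ if $\phi_l(i)<M^{l+1}$. Equivalently, in base $M$, digit $l+h$ of $i$ equals $1$ and digits $l+1,\dots,l+h-1$ equal $0$.

These conditions are incompatible for two levels $l<l'<l+h$, because level $l'$ requires digit $l+h$ to be $0$. Hence the number $A(i)$ of moving levels is at most $r/h=h$.

A *tuple at step $i$* is a set of $r+h$ vertices consisting of:

- one vertex $\sigma_l\in P(l,E_l(i))$ for each level $l$;
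- one vertex $\sigma_l'\in P(l,E_l(i)-1)$ for each moving level;
- one vertex in each of the first $h-A(i)$ padding parts.

Its *height* is $y=\sum_{l<r}y_l$, where
$$y_l=\begin{cases}M^l\sigma_l&\text{if $l$ is not moving,}\\ M^l\sigma_l'+\lfloor\phi_l(i)(\sigma_l-\sigma_l')/M\rfloor&\text{if $l$ is moving.}\end{cases}$$
We have $0\le y_l\le M^l(M-1)$, so $0\le y<M^r$.

A *selection* chooses one vertex in every position part and every padding part. It determines a tuple at each step. We need four facts.

**(F1)** *At a given step, at most $M^{2h}$ tuples have a given height.* There are $M^{h+A(i)}$ ways to choose the vertices of the moving levels and the padding. The height then determines the remaining $\sigma_l$, by uniqueness of the base-$M$ expansion.

**(F2)** *A given set of vertices is a tuple at no more than $2^rM^{h+2}$ steps.* As $k\ge3$, the set determines every $E_l(i)$ modulo $k$. The index $E_{r-1}$ ranges over at most $M+1$ consecutive integers. So does $E_l$, once $E_{l+1}$ is given. At most $2M/k\le2M^{1/r}$ of these integers have a prescribed residue. Finally, $E_0$ leaves at most $M^{h+1}$ steps.

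**(F3)** *The height of a selection changes by at most $h$ from step $i$ to step $i+1$.* During a move, $y_l$ changes by at most $1$ per step and goes from $M^l\sigma_l'$ to $M^l\sigma_l$. It then stays constant until the next move begins, at that same value. Thus only levels moving at step $i$ contribute.

**(F4)** *For every position or padding part, there is a step at which the height does not depend on the vertex selected in that part.* Padding never affects the height. Level $l$ is not moving at steps $0$ and $M^{l+h+1}<I$, and at these steps it uses the distinct parts $P(l,-1)$ and $P(l,0)$.

**Step 3: the drawing.** A tuple of height $y$ at step $i$ is assigned to the *site* $(i,\bar y)$, where $\bar y=1+\lfloor y/h\rfloor$. By (F1), the tuples of a site can be given distinct labels $\ell\in\{0,\dots,T-1\}$.

The *cross* of the tuple with data $(i,\bar y,\ell)$ is the union of two bars of cells:
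$$[iT,(i+2)T)\times\{\bar yT+\ell\}\qquad\text{and}\qquad\{iT+\ell\}\times[(\bar y-1)T,(\bar y+2)T).$$
All crosses lie in a square of side $(I+1)T\le2\Lambda$. Each cross is connected and has at most $5T$ cells. Each cell lies on at most two horizontal bars and three vertical bars, hence on at most five crosses.

The horizontal bar at site $(i,\bar y)$ meets the vertical bar at site $(i',\bar y')$ whenever $i'\in\{i,i+1\}$ and $|\bar y-\bar y'|\le1$, whatever the labels.

Let $\Gamma$ be the union of the crosses whose tuples are contained in the clique. By (F3), the crosses of one selection form a connected set. This set meets each of the first $IT\ge\Lambda$ columns.

Every tuple contained in the clique extends to a selection contained in the clique. By (F4), two selections that differ in one part share a site, so their crosses meet. Any two selections in the clique are linked by a sequence of such changes. Therefore $\Gamma$ is connected, meets the first column, and has at least $\Lambda$ cells.

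**Step 4: independent Gaussian entries.** We use cloning and a rejection kernel, as in Ma and Wu (2015) and Brennan et al. (2018).

Each pair formed by a tuple and an identified frame defines a potential hyperedge, and distinct pairs define distinct ones. Put
$$D=5T\cdot2^rM^{h+2},\qquad\varrho=2^{-1/D}.$$
If the hyperedge is present, create $D$ bits equal to $1$. Otherwise draw $D$ independent Bernoulli$(\varrho)$ bits, conditioned on not all being $1$. A hyperedge outside the clique thus gives independent Bernoulli$(\varrho)$ bits, and a hyperedge inside it gives ones.

For each cell $z$ and identified frame $f$, take one unused bit from the hyperedge of each cross through $z$. By (F2), $D$ bits per hyperedge suffice. Complete this collection to exactly five bits with fresh Bernoulli$(\varrho)$ bits. For the other frames use five fresh bits. Let $B(z,f)$ be the maximum of the five bits.

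Conditionally on the clique, these variables are independent. They equal $1$ on $\Gamma\times\Phi$. Elsewhere they equal $0$ with probability
$$\pi=(1-\varrho)^5\ge(2D)^{-5}.$$

Put $\theta'=\pi/(2\log n)$. Let $\varphi_0$ and $\varphi_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\theta',1)$ conditioned on $(-\infty,\log n]$. Both truncations have superpolynomially small probability. Hence, for large $n$,
$$\varphi_1/\varphi_0\le e^{\pi/2}\big(1+n^{-\omega(1)}\big)\le1/(1-\pi).$$
So $\varphi_*=(\varphi_0-(1-\pi)\varphi_1)/\pi$ is a density. It can be sampled by rejection from $\varphi_0$, with acceptance probability $\pi$. We stop after $\lceil n/\pi\rceil$ trials, which has a negligible effect.

Draw from $\varphi_1$ if $B(z,f)=1$ and from $\varphi_*$ otherwise. The resulting density is $\varphi_1$ on $\Gamma\times\Phi$ and $\varphi_0$ elsewhere. There are polynomially many entries, so the truncations cost $o(1)$ in total variation. Splitting by (3) gives the three arrays, with $\theta=\theta'/\sqrt3$.

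**Step 5: the exponents.** We have $D=O(M^{3h+2})$, $M=n^{\gamma+o(1)}$ and $1/2-\gamma\le\gamma q\le1/2$. Therefore
$$\theta\ge n^{-5(3h+2)\gamma-o(1)},\qquad|\Phi|\ge n^{1/2-\gamma-1/(2r)-o(1)}.$$
Since $\gamma<\lambda/h^2$, both losses are smaller than $\eta$ when $h$ is large enough. For this fixed $h$, every step takes polynomial time. $\square$

## Appendix D. Proof of Theorem 2

It is enough to treat rational $\varepsilon<1/2$. Suppose that such an algorithm exists. Apply Lemma 1 with $\Lambda=V_0/w^d$ and $\eta=\varepsilon/4$. At a cost of $o(1)$, we take the three arrays to be exactly Gaussian. We build a test that contradicts (HPC).

The test runs through polynomially many *guesses*. A guess consists of a frame $f_*$, an integer $F\in\{2,\dots,n\}$ and a cell $(0,y_*)$. It is *correct* if $f_*\in\Phi$, $F=|\Phi|$ and $(0,y_*)\in\Gamma$. Under the alternative, a correct guess exists with probability $1-o(1)$.

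**Geometry.** For $d=3$, assign to the cell $(i,y)$ the tile
$$(s+iw,\,s+(i+1)w]\times(yw,\,(y+1)w]\times(0,w],$$
and place the core at $(0,s]\times(y_*w,\,y_*w+s]\times(0,s]$. For $d=2$, drop the last factors.

For a correct guess, the tiles of $\Gamma$ form a vessel of at least $V_0$ voxels that touches the core. All coordinates are at most
$$s+2\Lambda w\le4V_0/w^{d-1}\le0.4m$$
for large $n$, by the condition on $\nu$. If $d=3$, every background voxel is joined vertically to the top layer, so the background is connected.

**Simulating the core.** Put $\sigma^2=2\Delta^2/n$. Draw $\mu^\circ\sim\mathcal N(0,\sigma^2\mathrm{Id}_n)$, and fill the core with independent $\mathcal N(\mu^\circ,\mathrm{Id}_n)$ curves. Let $u$ be their average, normalized to length $1$. Put
$$\psi=\langle\mu^\circ,u\rangle,\qquad\rho=\|\mu^\circ-\psi u\|.$$

Given the core data, $\mu^\circ$ is Gaussian, with a mean parallel to $u$ and covariance $\varsigma^2\mathrm{Id}_n$, where $\varsigma^2=\sigma^2/(1+s^d\sigma^2)$. This has two consequences.

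First, given the core data, $\psi$ and $\rho$, the vector $\mu^\circ-\psi u$ is uniform on the sphere of radius $\rho$ in $u^\perp$.

Second, the conditional mean has expected squared norm $n(\sigma^2-\varsigma^2)\le ns^d\sigma^4$. Since $w^d\le U\le s^d\le2^dU$,
$$\begin{aligned}w^d\,\mathbb E\psi^2&\le w^d(ns^d\sigma^4+\sigma^2)=O(n^{-2\varepsilon}),\\ w^d\,\mathbb E\rho^2&\le2w^d\Delta^2\le2n^{1/2-\varepsilon}.\end{aligned}\tag{9}$$

**Simulating the vessel.** Put
$$\alpha_1=\frac{w^{d/2}\psi}{\theta},\qquad\alpha_2=\frac{w^{d/2}\rho}{\theta\sqrt{F-1}}.$$
Abandon the guess if $|\alpha_1|>1$ or $\alpha_2>1$. For a correct guess this has probability $o(1)$. Indeed $\theta^2\ge n^{-\varepsilon/2}$ and $\theta^2F\ge n^{1/2-3\varepsilon/4}$, so (9) and Markov's inequality apply.

Draw a uniformly random linear isometry $O:\mathbb R^{n-1}\to u^\perp$; random rotations are used similarly by Brennan and Bresler (2019). Let $Z^1(z,-)$ be row $z$ of $Z^1$ without the frame $f_*$. With fresh standard Gaussian noises $\zeta_z\in\mathbb R$ and $\zeta_z'\in\mathbb R^{n-1}$, put
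$$W_z=\Big(\alpha_1Z^1(z,f_*)+\sqrt{1-\alpha_1^2}\,\zeta_z\Big)u+O\Big(\alpha_2Z^1(z,-)+\sqrt{1-\alpha_2^2}\,\zeta_z'\Big).$$
Split $W_z$ by (3) among the $w^d$ voxels of the tile of $z$. Fill all remaining voxels with pure noise.

Fix the clique and a correct guess. Conditionally on $\mu^\circ$, the core data and $O$, the $W_z$ are independent $\mathcal N(w^{d/2}\mathbf 1_\Gamma(z)\mu,\mathrm{Id}_n)$, where
$$\mu=\psi u+\rho\,O\,\mathbf 1_{\Phi\setminus\{f_*\}}/\sqrt{F-1}.$$
By the first consequence above, $\mu$ and the core data have the same joint law as $\mu^\circ$ and the core data.

Thus, up to $o(1)$ in total variation, we have simulated a vessel image whose core and vessel share the curve $\mu\sim\mathcal N(0,\sigma^2\mathrm{Id}_n)$. Moreover $\|\mu\|^2\ge\Delta^2$ with probability $1-o(1)$.

**The test.** Run the algorithm on this image to obtain $\hat A$. Let $\omega_z$ be the number of voxels of $\hat A$ in the tile of $z$, so that $\|\omega\|^2\le w^d|\hat A|$. If $\omega\ne0$, compute
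$$\mathcal T=\frac1{\|\omega\|^2\sqrt n}\Big\langle\sum_z\omega_zZ^2(z,\cdot),\ \sum_z\omega_zZ^3(z,\cdot)\Big\rangle.$$
Declare a clique if $\mathcal T>n^{\varepsilon/4}/2$ for some guess. Given the clique, the weights are independent of $Z^2$ and $Z^3$.

Without a clique, $\mathcal T$ has the law of $\langle G,G'\rangle/\sqrt n$ for independent standard Gaussian vectors $G,G'\in\mathbb R^n$. Hence
$$\mathbb P(\mathcal T>x)\le\mathbb P(\|G\|^2>2n)+e^{-x^2/4}.$$
A union bound over the guesses shows that the first error probability is $o(1)$.

With a clique and a correct guess, the algorithm succeeds with probability at least $2/3-o(1)$. Conditionally on the clique and on a successful output, $\mathcal T$ has mean
$$\mathcal M=\frac{\theta^2|\Phi|}{\sqrt n}\cdot\frac{|\hat A\cap\mathcal V|^2}{\|\omega\|^2}\ge n^{-3\varepsilon/4}\,n^\varepsilon=n^{\varepsilon/4}$$
and variance $1+2\mathcal M/\sqrt n$. By Chebyshev's inequality it exceeds $n^{\varepsilon/4}/2$ with probability $1-o(1)$.

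The two error probabilities sum to at most $1/3+o(1)$, which contradicts (HPC). $\square$

## Appendix E. Proofs of Proposition 1 and Theorem 3

**Proposition 1, upper bound.** Split the data into three copies. Let $g$ be the difference of the two curves in one copy, and put $\delta=\|g\|$ and $V=V_0$.

On the first copy, choose disjoint sets $A,B$ of size $V$ that maximize $\|\bar Y^A-\bar Y^B\|$. Apply (5) with $x=3V\log N$, simultaneously to the at most $N^{2V}$ pairs. A pair taken inside the two tissues has noncentrality $\lambda_*=V\delta^2/2$. By the assumptions on $t$, we have $x+\sqrt{nx}=o(\lambda_*)$. The maximizing pair therefore has noncentrality at least $\lambda_*/4$, with probability $1-o(1)$. This means that $\bar\mu^A-\bar\mu^B=\varrho g$ with $1/2\le|\varrho|\le1$.

Let $u$ be the normalized vector $\bar Y^A-\bar Y^B$ of the second copy. With probability $1-o(1)$,
$$|\langle u,g\rangle|\ge\frac{\delta^2/4}{\delta+2\sqrt{n/V}}\gg\sqrt{\log N}.$$
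On the third copy, all noises $\langle u,\xi^x\rangle$ are at most $2\sqrt{\log N}$ in absolute value, with probability $1-o(1)$. Cutting the values $\langle u,Y^x\rangle$ at their largest gap recovers the tissues.

**Proposition 1, lower bound.** Let the first tissue be the cube $[1,\lceil(V_0+1)^{1/d}\rceil]^d$, with or without its far corner $x$. For large $n$, both versions and their complements are connected and have the profile. Give the background the curve $0$. Give the first tissue a curve $\mu\sim\mathcal N(0,\sigma^2\mathrm{Id}_n)$ with $n\sigma^2=2n^t$. Then $\|\mu\|^2\ge n^t$ with probability $1-o(1)$.

The voxels other than $x$ have the same joint law in both cases. Let $V'=O(V_0)$ be the number of them in the first tissue, and put $\varsigma^2=\sigma^2/(1+V'\sigma^2)$. Given these voxels, a coordinate of $Y^x$ is either $\mathcal N(\hat\mu,1+\varsigma^2)$, with $\mathbb E\hat\mu^2=\sigma^2-\varsigma^2$, or $\mathcal N(0,1)$. The Kullback–Leibler divergence between the two cases is
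$$\tfrac n2\big(\sigma^2-\log(1+\varsigma^2)\big)\le nV'\sigma^4=O(n^{a_0+2t-1})=o(1).$$
Pinsker's inequality concludes the proof. $\square$

**Theorem 3.** For the first assertion, use Theorem 1 with $\Pi_{K_0}=\mathrm{Id}_n$. The right side of (2) is
$$n^{o(1)}\big(1+n^{(1-\beta)/2}\big)=o(n^t).$$

For the second assertion, the case $\beta=a_0$ follows from Proposition 1. Otherwise $\beta=b_j+a_{j+1}$ for some $j$, with $a_{J+1}=b_J$. Consider the vessel images for this $j$.

They have the profile. The vessel provides $V_0$ voxels at all sides $w_i$ with $i\le j$. The core provides $V_{j+1}$ voxels at all sides $w_i$ with $i>j$. The background contains the cube $(m/2,m]^d$, which suffices at every level.

Choose $0<\varepsilon<\min\{(1-\beta)/2-t,\ a_0-b_j\}$. For large $n$, the vessel images of Theorem 2 then belong to $\mathcal I(t)$. Given an exact segmentation, let $\hat A$ be the tissue that does not contain $(m,\dots,m)$. Since $s^d=o(V_0)$,
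$$\frac{|\hat A\cap\mathcal V|^2}{|\hat A|}=\frac{|\mathcal V|^2}{|\mathcal V|+s^d}\ge\frac{V_0}2\ge w^dn^\varepsilon.$$
A polynomial-time exact segmentation would therefore contradict Theorem 2. $\square$
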